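# The cost of a reproducible solution of a monotone variational inequality: a nearly sharp lower bound for deterministic schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a variational inequality whose operator is Lipschitz continuous and strongly monotone, has condition number $\kappa$, and is evaluated with errors of size at most $\delta$. The extragradient scheme finds a rough solution with $O(\kappa)$ evaluations. We require in addition that any two runs agree to within $\Lambda\delta$, where $\Lambda\ge\kappa$. We prove that, in dimension at least $\delta^{-3}$, every deterministic scheme then needs
$$\Omega\bigl(\kappa\min\{\kappa,\log(1/\delta)\}/\log\Lambda\bigr)$$
evaluations, provided that the minimum exceeds a fixed multiple of $\log\Lambda$. For $\Lambda\ge8\kappa$, the better of the projected gradient and extragradient schemes attains this bound up to a factor $O(\log\Lambda)$. We also obtain a version for merely monotone equations.

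**MSC:** 47H05; 47J20; 65K15; 68Q17

**Keywords:** Variational inequality; Extragradient scheme; Inertial KM-type scheme; Inexact evaluation; Reproducibility; Lower complexity bound

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $\mathcal P_{\mathcal C}$ is the metric projection. Given $h:\mathcal H\to\mathcal H$, the variational inequality (in short, VI) asks for $\bar u\in\mathcal C$ with
$$\langle h(\bar u),v-\bar u\rangle\ge0,\quad\forall v\in\mathcal C.\tag{1.1}$$
For $\kappa\ge2$, let $\mathcal F_\kappa$ be the class of $1$-Lipschitz, $\kappa^{-1}$-strongly monotone mappings $h$ for which the unique solution satisfies $\|\bar u\|\le1$.

The oldest method for VI(1.1) is the projected gradient scheme
$$u_{k+1}=\mathcal P_{\mathcal C}(u_k-\mu h(u_k)).\tag{1.2}$$
With $\mu=1/\kappa$ it iterates a contraction, and it reaches a fixed accuracy in $O(\kappa^2)$ steps. In 1976, Korpelevich [1] introduced the extragradient scheme
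$$v_k=\mathcal P_{\mathcal C}(u_k-\mu h(u_k)),\qquad u_{k+1}=\mathcal P_{\mathcal C}(u_k-\mu h(v_k)),\tag{1.3}$$
which needs only $O(\kappa)$ steps. This order is optimal; see [2, 3].

In 2021, AlNemer *et al.* [4] joined (1.3) to inertial extrapolation and to Moudafi's Krasnoselski–Mann (KM) step [5] for nonexpansive mappings $U,V$:
$$\left.\begin{aligned}t_k&=u_k+\eta_k(u_k-u_{k-1}),\\ v_k&=\mathcal P_{\mathcal C}(t_k-\mu h(t_k)),\qquad w_k=\mathcal P_{\mathcal C}(t_k-\mu h(v_k)),\\ u_{k+1}&=(1-\alpha_k)t_k+\alpha_k\bigl(\sigma_kVw_k+(1-\sigma_k)Uw_k\bigr).\end{aligned}\right\}\tag{1.4}$$
The ingredients of (1.4) give different guarantees. A nonexpansive step controls the distance between any two runs. The extragradient estimate controls only the distance to a solution, and the extragradient operator need not be cocoercive [6]. This raises the question whether any scheme, inertial or otherwise, has both the speed of (1.3) and the stability of (1.2).

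Related questions have been studied in optimization. Yuan and Ma [7] and Attia and Koren [8] showed that Nesterov's method can amplify perturbations exponentially. In 2022, Attia and Koren [9] restored stability by solving regularized problems accurately. This costs a logarithm of the perturbation size, and they asked whether the logarithm can be removed. Ahn *et al.* [10] introduced *reproducibility*, measured by the deviation between two runs with inexact evaluations, and bounded this deviation from below. In 2023, Zhang *et al.* [11] attained optimal reproducibility for convex-concave problems, again with logarithmically more evaluations than accuracy alone requires. We know of no lower bound showing that such an overhead is necessary.

In this paper, we prove that it is necessary for deterministic schemes for VI(1.1) in high dimension. Suppose that evaluation errors are at most $\delta$ and that runs must agree to within $8\kappa\delta$, which is the best possible order. If $\dim\mathcal H\ge\delta^{-3}$, $\mathcal C$ contains the unit ball, and $\min\{\kappa,\log(1/\delta)\}$ exceeds a fixed multiple of $\log\kappa$, then the optimal number of evaluations is
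$$\kappa\,\min\{\kappa,\log(1/\delta)\},$$
up to a factor $O(\log\kappa)$ which does not depend on $\delta$. Thus a *rough but reproducible* solution costs nearly as much as either solving the problem to full working precision or using the slow scheme (1.2). The lower bound assumes no linearity, continuity or measurability of the scheme.

The proof borrows several devices: a chain instance and an adaptive adversary [2], local changes of the operator along a trajectory [7, 8], a random embedding (see, e.g., [12]), exponential weights [13], and composed shrinkage mappings [14]. The new difficulty is that the precision is fixed in advance. A scheme may resolve some locations to that precision, and the adversary then cannot modify the operator freely there. We overcome this with a construction on many scales and a count of polynomial degrees.

## 2 Preliminaries

In any Hilbert space, $\mathcal P_r$ denotes the projection onto the closed ball of radius $r$ about the origin. Constants in $O(\cdot)$ are absolute.

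**Definition 2.1** A *$\delta$-oracle* for $h$ is a mapping $\tilde h$ with $\|\tilde h(u)-h(u)\|\le\delta$ for all $u$. A *scheme with $N\ge1$ evaluations* is a family of arbitrary mappings $Y_j$ which, given $\tilde h$, generates
$$y_j=Y_j\bigl(\tilde h(y_1),\dots,\tilde h(y_{j-1})\bigr)\in\mathcal H,\quad j=1,\dots,N+1.$$
Its output is $y_{N+1}$. The scheme is *$(\delta,\Lambda)$-reproducible on $\mathcal F_\kappa$* if, for every $h\in\mathcal F_\kappa$:

(i) $\|y_{N+1}-\bar u\|\le1/10$ for every $\delta$-oracle for $h$;

(ii) the outputs for any two $\delta$-oracles for $h$ differ by at most $\Lambda\delta$.

The mappings $Y_j$ may depend on $\mathcal C,\kappa,\delta$ and $\Lambda$.

**Definition 2.2** A mapping $T$ has *one-sided constant* $\theta$ if $\langle Tu-Tv,u-v\rangle\le\theta\|u-v\|^2$ for all $u,v$.

**Lemma 2.1** *Let $T$ be $L$-Lipschitz with one-sided constant $\theta\ge0$, and let $r>0$. Then $T\mathcal P_{2r}-2L(I-\mathcal P_r)$ is $3L$-Lipschitz, has one-sided constant $\theta$, and equals $T$ on the ball of radius $r$.*

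*Proof* The mapping $I-\mathcal P_r$ is monotone and nonexpansive, so only the one-sided bound needs proof. It suffices to check it on the pieces of a subdivided segment. Inside the ball of radius $2r$ it is clear. Outside the open ball we have $\mathcal P_r=\frac12\mathcal P_{2r}$, so $2L(I-\mathcal P_r)$ is $L$-strongly monotone there. This compensates the first term. □

**Lemma 2.2** *Let $V_1\subset\dots\subset V_N$ be closed subspaces and $a>0$. There is a nonexpansive mapping $Q$ with $Q0=0$ and $\|Qv-v\|\le Na$ which has the following property. If $\operatorname{dist}(v,V_j)\le a$, then $Qv\in V_j$, and $Qv$ does not depend on $V_{j+1},\dots,V_N$.*

*Proof* Let $\Pi_l$ be the orthogonal projection onto $V_l$. Put $Q_lv=v-\mathcal P_a(v-\Pi_lv)$ and $Q=Q_N\cdots Q_1$. Each $Q_l$ acts as $I$ on $V_l$ and as $I-\mathcal P_a$ on $V_l^\perp$. Hence it is nonexpansive and moves points by at most $a$.

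For $l<j$, the point $Q_lv$ is a convex combination of $v$ and a point of $V_j$, so $Q_l$ does not increase the distance to $V_j$. Next, $Q_j$ sends every point within distance $a$ of $V_j$ into $V_j$. The later factors fix $V_j$. □

For $\lambda>1$, equip the real polynomials in $\zeta_0,\dots,\zeta_N$ with the inner product
$$\langle\zeta^{\alpha},\zeta^{\beta}\rangle=\lambda^{-\sum_i|\alpha_i-\beta_i|}.$$
This is the $L^2$ inner product on the torus for a product of Poisson kernels. Let $\mathcal Z_\lambda$ be the completion. Multiplication by each $\zeta_i$ is an isometry.

**Lemma 2.3** *Let $\mathcal I\subset\{0,\dots,N\}$, and let a polynomial $f$ have degree at most $p_i$ in $\zeta_i$ for each $i\in\mathcal I$. Evaluate $f$ at $\zeta_i=\lambda$ for $i\in\mathcal I$ and $\zeta_i=\lambda^{-1}$ for $i\notin\mathcal I$. The value has modulus at most $\lambda^{\sum_{i\in\mathcal I}p_i}\|f\|$.*

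*Proof* On monomials one checks that the value equals $\lambda^{\sum_{i\in\mathcal I}p_i}\langle f,\prod_{i\in\mathcal I}\zeta_i^{p_i}\rangle$. Monomials have norm one. □

The same bound holds for polynomials with coefficients in a Euclidean space, by applying it to each coordinate.

**Lemma 2.4** (Gaussian concentration; see [15]) *Let $\rho>0$. A standard Gaussian vector in $\mathbb R^n$ has norm at most $\sqrt n+\rho$ with probability at least $1-e^{-\rho^2/2}$. If $d\ge n$, all singular values of a standard Gaussian $d\times n$ matrix are within $\sqrt n+\rho$ of $\sqrt d$ with probability at least $1-2e^{-\rho^2/2}$.*

## 3 Complexity theorem

The upper bound comes from the two classical methods.

**Scheme** Start from $u_0=0$, use $\tilde h$ in place of $h$, and perform the cheaper of
$$\left.\begin{aligned}&\lceil6\kappa^2\rceil\text{ steps of (1.2) with }\mu=1/\kappa,\\&\lceil4\kappa\log(1/\delta)\rceil\text{ steps of (1.3) with }\mu=1/2.\end{aligned}\right\}\tag{3.1}$$

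Part (a) below is a standard estimate, in the spirit of [9, 11]. Part (b) is our main result.

**Theorem 3.1** *There is an absolute constant $C_0$ such that the following hold for $\kappa\ge2$.*

(a) *If $0<\delta\le1/(40\kappa)$, then scheme (3.1) is $(\delta,8\kappa)$-reproducible on $\mathcal F_\kappa$ and uses $O(\kappa\min\{\kappa,\log(1/\delta)\})$ evaluations.*

(b) *Let $\mathcal C$ contain the unit ball, and suppose that*
$$\Lambda\ge\kappa,\qquad\min\{\kappa,\log(1/\delta)\}\ge C_0\log\Lambda,\qquad\dim\mathcal H\ge\delta^{-3}.$$
*Then every scheme with $N$ evaluations which is $(\delta,\Lambda)$-reproducible on $\mathcal F_\kappa$ satisfies*
$$N>10^{-6}\,\frac{\kappa\min\{\kappa,\log(1/\delta)\}}{\log\Lambda}.\tag{3.2}$$

*Proof* (a). An exact step of (1.2) with $\mu=1/\kappa$ has Lipschitz constant at most $(1-\kappa^{-2})^{1/2}\le1-1/(2\kappa^2)$. An inexact step differs from it by at most $\delta/\kappa$. Hence every run stays within $2\kappa\delta$ of the exact run, which ends within $e^{-3}<1/20$ of $\bar u$.

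For an exact step of (1.3) with $\mu=1/2$, the two projection inequalities give
$$\begin{aligned}\|u_{k+1}-\bar u\|^2&\le\|u_k-\bar u\|^2-\tfrac34\|u_k-v_k\|^2-\langle h(v_k),v_k-\bar u\rangle\\&\le\|u_k-\bar u\|^2-\kappa^{-1}\bigl(\|u_k-v_k\|^2+\|v_k-\bar u\|^2\bigr)\le\Bigl(1-\frac1{2\kappa}\Bigr)\|u_k-\bar u\|^2.\end{aligned}$$
An inexact step differs from an exact one by at most $3\delta/4$. Therefore every run satisfies
$$\|u_k-\bar u\|\le e^{-k/(4\kappa)}+3\kappa\delta,\tag{3.3}$$
and it ends within $4\kappa\delta$ of $\bar u$. This proves (a).

*Proof of* (b). Suppose that (3.2) fails. Put
$$q=\lfloor\kappa/88\rfloor,\qquad m=\lceil12N/q\rceil,\qquad\eta=\delta\Lambda^{-1/2}.$$
By taking $C_0$ large, we may assume that $q$ and $\Lambda$ exceed any given absolute constant and that $q\ge\kappa/100$. The hypotheses and the failure of (3.2) then give
$$4\log\Lambda\le q\le\Lambda,\qquad m\le N\le\frac{q^2}{48\log\Lambda}\le\Lambda^2,\qquad\delta\le\Lambda^{-60m-56}.\tag{3.4}$$

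In Steps 1 and 2 we answer queries, assumed to lie in the span of the earlier answers, by the values of a contraction. In Steps 3 and 4 we find a linear perturbation of the completed run which is compatible with monotonicity and is large at every accurate output. In Step 5 we place two perturbed copies of the run in one operator. Step 6 removes the span assumption.

**Step 1. A chain and a weight.** Let $X=\mathbb R^{2q}$, with basis $e_0,\dots,e_{2q-1}$, and put $e_{2q}=0$. Define
$$\theta=1-\frac1q,\qquad\theta'=1-\frac1{2q},\qquad Ze_i=\theta e_{i+1},\qquad b=q^{-1/2}e_0.$$
The solution of $z=Zz+b$ is $z=q^{-1/2}\sum_i\theta^ie_i$, and $\|z\|\le3/4$. The squared norm of its last $q$ coordinates tends to $(e^{-2}-e^{-4})/2>1/25$ as $q\to\infty$.

Let
$$\lambda=\Lambda^{4/q},\qquad\tau=\lambda-\lambda^{-1},\qquad We_i=\lambda^ie_i.$$
Then $WZ=\lambda ZW$, $Wb=b$ and $\|W\|\le\Lambda^8$. Looking at the last $q$ coordinates, we get
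$$\|x-z\|\le3/20\quad\Longrightarrow\quad\|Wx\|\ge\Lambda^4/20.\tag{3.5}$$
Since $\log\lambda\le1$, we have $2\log\lambda\le\tau\le2.4\log\lambda$. By (3.4),
$$\Lambda^{-1}\le\tau\le3,\qquad(1+\tau^2)^{N/2}\le\Lambda.\tag{3.6}$$

**Step 2. The answers.** Let $\phi_0,\dots,\phi_N$ be the standard basis of $\mathbb R^{N+1}$, and put
$$\mathcal K=X\otimes\mathcal Z_\lambda\otimes\mathbb R^{N+1},\qquad\mathcal E=X\oplus\mathcal K^m.$$
We omit tensor signs, and write $y=(y^0,y^1,\dots,y^m)$ for $y\in\mathcal E$. The operators $Z$ and $\zeta_i$ act on their own factors of $\mathcal K$. Set
$$r_k=\Lambda^{-30k},\qquad\gamma_k=\Lambda^{-24}r_k,\qquad B=\Lambda^{19}.$$

Let $w_1,\dots,w_N\in\mathcal E$ be any sequence. Put $\Delta_j=\min_{i<j}\|w_j-w_i\|$, with $\Delta_1=\infty$. At level $k\in\{1,\dots,m\}$, call the index $j$

- *isolated* if $\Delta_j\ge2r_k$;
- *intermediate* if $2r_{k+1}\le\Delta_j<2r_k$;
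- *repeated* if $\Delta_j<2r_{k+1}$.

Following nearest predecessors, we find for each repeated $j$ a non-repeated $i<j$ with
$$\|w_j-w_i\|\le2Nr_{k+1}\le2\Lambda^{-4}\gamma_k.\tag{3.7}$$

For $i\ge1$, let $\chi_{k,i}(y)=(1-\|y-w_i\|/r_k)_+$ if $i$ is isolated, and $\chi_{k,i}=0$ otherwise. At each point at most one of these functions is positive, and $\chi_{k,i}(w_j)=0$ for $j<i$. Complete them to a partition of unity by $\chi_{k,0}=1-\sum_{i\ge1}\chi_{k,i}$. Then
$$\sum_{i=0}^N|\chi_{k,i}(y)-\chi_{k,i}(\tilde y)|\le4\|y-\tilde y\|/r_k.$$
Define
$$\xi_0=(\zeta_0-\lambda)\phi_0,\qquad\xi_i=(\zeta_i-\lambda)\phi_0+\tau\phi_i\quad(i\ge1),$$
$$v_k(y)=\sum_{i=0}^N\chi_{k,i}(y)\,Z\Bigl(\zeta_i\mathcal P_B(y^k/\gamma_k)+(W\mathcal P_3y^0)\xi_i\Bigr).\tag{3.8}$$
Since $\|\xi_i\|\le7$, the vector in large parentheses has norm at most $2B$. Thus $\|v_k(y)\|\le2B$, and
$$\begin{aligned}\gamma_k\|v_k(y)-v_k(\tilde y)\|&\le\theta\|y^k-\tilde y^k\|+\gamma_k\bigl(7\Lambda^8+8B/r_k\bigr)\|y-\tilde y\|\\&\le\theta\|y^k-\tilde y^k\|+\Lambda^{-4}\|y-\tilde y\|.\end{aligned}\tag{3.9}$$

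Let
$$V_{k,j}=\operatorname{span}\{v_k(w_i):i\le j,\ i\text{ is not repeated at level }k\}.$$
Let $Q^{(k)}$ be given by Lemma 2.2 for these subspaces and $a=\Lambda^{-3}$. Put
$$T(y)=\bigl(Zy^0+b,\ \gamma_1Q^{(1)}v_1(y),\ \dots,\ \gamma_mQ^{(m)}v_m(y)\bigr).$$
By (3.9), $T$ has Lipschitz constant at most $\theta+\sqrt m\Lambda^{-4}\le\theta'$.

The vector $v_k(w_j)$ depends only on $w_1,\dots,w_j$. By (3.7) and (3.9), it lies within $\Lambda^{-3}$ of $V_{k,j}$. Lemma 2.2 therefore shows that
$$c_j:=T(w_j)\ \text{ depends only on }w_1,\dots,w_j,\qquad c_j^k\in V_{k,j}.\tag{3.10}$$
Consequently, the $w_j$ may be chosen one at a time, each after the preceding answers are known. Write $E_j=\operatorname{span}\{c_1,\dots,c_j\}$, with $E_0=\{0\}$. From now on we assume that
$$w_j\in E_{j-1},\qquad\|w_j\|\le3,\qquad j=1,\dots,N+1.\tag{3.11}$$
The actual choice is made in Step 6. Since $T(0)=(b,0,\dots,0)$, we have $\|c_j\|\le4$.

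**Step 3. A level with low degrees.** Each index is intermediate at no more than one level. Fix a level $k$ with $M\le N/m\le q/12$ intermediate indices, and drop $k$ from $\chi,v,V,Q$. Put
$$\mathcal I=\{0\}\cup\{i\ge1:\chi_i(w_j)>0\text{ for some intermediate }j\}.$$
Let $p_i(t)$ be the number of non-repeated $j\le t$ with $\chi_i(w_j)>0$, and let
$$K_t=\lambda^{\sum_{i\in\mathcal I}p_i(t)},\qquad\Gamma_t=K_t(1+\tau^2)^{t/2}.$$
An intermediate index contributes at most two to the exponent of $K_t$. An isolated index $j$ contributes one if $j\in\mathcal I$, and zero otherwise. Since $|\mathcal I\setminus\{0\}|\le M$, we obtain from (3.6)
$$K_t\le\lambda^{3M}\le\Lambda,\qquad1\le\Gamma_t\le\Lambda^2.\tag{3.12}$$

Define a linear mapping $\operatorname{ev}$ from the polynomial elements of $\mathcal K$ to $X$ by the substitutions
$$\zeta_i\mapsto\begin{cases}\lambda,&i\in\mathcal I,\\\lambda^{-1},&i\notin\mathcal I,\end{cases}\qquad\phi_i\mapsto\begin{cases}0,&i\in\mathcal I\setminus\{0\},\\1,&\text{otherwise}.\end{cases}$$
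These substitutions annihilate every $\xi_i$. We claim that each $n\in V_t$ is a polynomial element of the form
$$n=\sum_{l=0}^tn_l\phi_l,\qquad\operatorname{ev}n=0,\qquad\deg_{\zeta_i}n_l\le p_i(t)-p_i(l)\quad\forall i,l.\tag{3.13}$$

We argue by induction from $V_0=\{0\}$. A new generator $v(w_t)$ appears only for non-repeated $t$. By (3.10) and (3.11), the vector $\mathcal P_B(w_t^k/\gamma_k)$ belongs to $V_{t-1}$. In (3.8) it is multiplied by $\zeta_i$ only when $\chi_i(w_t)>0$, and in that case $p_i(t)=p_i(t-1)+1$. For the same $i$ we have $i\le t$, and the term containing $\xi_i$ has degree one in $\zeta_i$ along $\phi_0$ and degree zero along $\phi_i$ when $i\ge1$. All these terms are annihilated by $\operatorname{ev}$. This proves (3.13).

Now define linear mappings $\sigma:\mathcal E\to\mathcal K$ and $D:\mathcal K\to\mathcal K$ by
$$\sigma y=(Wy^0)\phi_0+y^k/\gamma_k,\qquad D(f\phi_l)=\omega_lf\phi_l,$$
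where
$$\omega_0=1,\qquad\omega_l=\Lambda^{-8}\quad(l\in\mathcal I\setminus\{0\}),\qquad\omega_l=\frac1{\tau\Gamma_{l-1}}\quad(l\notin\mathcal I).$$
By (3.6) and (3.12),
$$\Lambda^{-8}\le\omega_l\le\Lambda,\qquad\|D\sigma\|\le2\Lambda/\gamma_k\le\Lambda^{30m+26}.\tag{3.14}$$

Let $y\in E_t$ and write $\sigma y=\sum_{l\le t}f_l\phi_l$. By (3.13), $\operatorname{ev}(\sigma y)=Wy^0$. Lemma 2.3 and the Cauchy–Schwarz inequality give
$$\begin{aligned}\|Wy^0\|&\le K_t\|f_0\|+\sum_{l\le t,\ l\notin\mathcal I}\frac{K_t}{K_l}\|f_l\|\\&\le K_t\Bigl(1+\sum_{l=1}^t\tau^2(1+\tau^2)^{l-1}\Bigr)^{1/2}\|D\sigma y\|.\end{aligned}$$
Here we used $(K_l\omega_l)^{-2}\le\tau^2(1+\tau^2)^{l-1}$ for $l\notin\mathcal I$. Summing the geometric series, we get
$$\|Wy^0\|\le\Gamma_t\|D\sigma y\|,\quad\forall y\in E_t.\tag{3.15}$$

**Step 4. Compatibility with monotonicity.** We claim that for each $j\le N$ there is a linear operator $J_j$ on $\mathcal K$, with norm at most $2$ and one-sided constant $\theta'$, such that
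$$\|D\sigma c_j-J_jD\sigma w_j\|=O(1).\tag{3.16}$$
By (3.7), (3.14) and the Lipschitz bound for $T$, a repeated index can use the operator of its non-repeated predecessor. So let $j$ be non-repeated, and put $x=w_j^0$, $n=w_j^k/\gamma_k$ and $s=D\sigma w_j$.

Suppose first that $\|n\|>B$. Then $\|Dn\|\ge\Lambda^{11}$. Since $D$ commutes with $Z$ and all $\zeta_i$, formula (3.8) gives
$$\|D\sigma c_j\|\le\theta\|Dn\|+O(\Lambda^9),\qquad\|s\|\ge\|Dn\|-3\Lambda^8.$$
As $q\le\Lambda$, it follows that $\|D\sigma c_j\|\le\theta'\|s\|$. An operator of rank at most one and norm at most $\theta'$ then maps $s$ to $D\sigma c_j$.

Now suppose that $\|n\|\le B$. Put $J^\circ=\sum_i\chi_i(w_j)\zeta_iZ$, so that $\|J^\circ\|\le\theta$. From (3.8) and $WZ=\lambda ZW$ we obtain
$$D\sigma c_j=J^\circ s+f+b\phi_0+D\bigl(Qv(w_j)-v(w_j)\bigr),\qquad f=\tau\sum_{i\ge1}\chi_i(w_j)\,\omega_i\,(ZWx)\phi_i.$$
The last two terms in the first formula have norm at most $1$, since $\|D\|N\Lambda^{-3}\le1$.

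If $j$ is intermediate, or is isolated and belongs to $\mathcal I$, then only the weights $\omega_i=\Lambda^{-8}$ occur in $f$. Hence $\|f\|\le9$, and we take $J_j=J^\circ$.

In the remaining case, $j$ is isolated, $j\notin\mathcal I$, and $f=\Gamma_{j-1}^{-1}(ZWx)\phi_j$. Since $w_j\in E_{j-1}$, (3.13) gives $f\perp s$, and (3.15) gives $\|f\|\le\|s\|$. If $s=0$, take $J_j=J^\circ$. Otherwise put
$$J_ju=J^\circ u+\frac{\langle s,u\rangle f-\langle f,u\rangle s}{\|s\|^2}.$$
The added operator is skew, has norm at most one, and maps $s$ to $f$. This proves (3.16).

**Step 5. One operator with two runs.** Let
$$E=X+E_N,\qquad S=\eta D\sigma|_E,\qquad F=S(E).$$
Both spaces have dimension at most $2q+N$, and $S\ne0$. By (3.4) and (3.14),
$$\|S\|^2\le\eta\Lambda^{-4}.\tag{3.17}$$
Replace $T$ by its orthogonal compression to $E$, and each $J_j$ by its orthogonal compression to $F$. Their bounds are preserved, $T(w_j)=c_j$, and $\|Sc_j-J_jSw_j\|=O(\eta)$. The fixed point $\bar w$ of $T$ satisfies $\bar w^0=z$. Its remaining part has norm at most $2B\sum_l\gamma_l$, so $\|\bar w\|\le1$.

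For $u\in E$, define
$$\psi_j(u)=\Bigl(1-\frac{\|S\|}{\eta}\|u-w_j\|\Bigr)_+,\qquad J(u)=\frac{\sum_{j=1}^N\psi_j(u)J_j}{\max\{1,\sum_{j=1}^N\psi_j(u)\}}.$$
Each $J(u)$ has norm at most $2$ and one-sided constant $\theta'$. The mapping $u\mapsto J(u)$ has Lipschitz constant at most $4N\|S\|/\eta$. Moreover, $J(w_j)$ is a convex combination of operators $J_i$ with $\|w_i-w_j\|\le\eta/\|S\|$. For such $i$, both $\|S(w_i-w_j)\|$ and $\|S(c_i-c_j)\|$ are at most $\eta$. Hence
$$\|Sc_j-J(w_j)Sw_j\|=O(\eta).\tag{3.18}$$

With $r=3\|S\|$, put
$$\Psi(u,s)=J(u)\mathcal P_{2r}s-4(s-\mathcal P_rs),\quad s\in F.$$
By Lemma 2.1, $\Psi$ is $6$-Lipschitz in $s$, with one-sided constant $\theta'$. By (3.17), its Lipschitz constant in $u$ is at most $24N\|S\|^2/\eta\le1/(8q)$. On $\widehat E=E\oplus F\oplus F$, define
$$\widehat T(u,s,s')=\bigl(Tu,\Psi(u,s),\Psi(u,s')\bigr).$$
This mapping is $7$-Lipschitz, has one-sided constant $1-1/(4q)$, and fixes $(\bar w,0,0)$.

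Let $R=(I-S^*S)^{1/2}$. Then
$$\iota_1u=(Ru,Su,0),\qquad\iota_2u=(Ru,0,Su)$$
are linear isometries from $E$ into $\widehat E$. Since $\|R-I\|\le\|S\|^2\le\eta$, (3.18) yields
$$\|\widehat T\iota_\nu w_j-\iota_\nu c_j\|=O(\eta),\quad\nu=1,2,\ j\le N.\tag{3.19}$$

**Step 6. An arbitrary scheme.** We may assume that the given scheme never evaluates the oracle twice at one point. Indeed, a stored answer can be reused and the evaluation spent on any new point.

Identify $\mathbb R^d$, where $d=\lceil\delta^{-3}\rceil$, with a subspace of $\mathcal H$. Let $[\,\cdot\,]$ denote coordinatewise rounding to a lattice in $\mathbb R^d$, with error at most $\eta$ in norm. Call a random linear mapping into $\mathbb R^d$ *Gaussian* if the images of an orthonormal basis are independent $N(0,I/d)$ vectors.

We now choose the points (3.11). Suppose that $w_1,\dots,w_{j-1}$, and hence $c_1,\dots,c_{j-1}$, have been fixed. For a linear mapping $G:E_{j-1}\to\mathbb R^d$, let $y_j(G)$ be the $j$th point generated by the scheme when its earlier queries $y_i$ receive the answers
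$$g_i=\tfrac1{22}\bigl(15y_i-14\mathcal P_1y_i-[Gc_i]\bigr).\tag{3.20}$$
The point $y_j(G)$ is a function of finitely many lattice points, so it is measurable in $G$. Let $\Omega_j$ be the set of $G$ such that
$$\bigl\|\mathcal P_3(G|_{E_{i-1}})^*\mathcal P_2y_i(G)-w_i\bigr\|\le\eta,\quad i=1,\dots,j.\tag{3.21}$$
The ball of radius $3$ in $E_{j-1}$ has an $\eta$-net with at most $(9/\eta)^N$ points. Choose $w_j$ in this net so that, for Gaussian $G$,
$$\Pr(\Omega_j)\ge(\eta/9)^N\Pr(\Omega_{j-1}),\qquad\Pr(\Omega_0)=1.$$
We obtain a nonrandom sequence satisfying (3.11), with $\Pr(\Omega_{N+1})\ge\pi_0:=(\eta/9)^{N(N+1)}$. Apply Steps 3–5 to this sequence.

Let $\widehat G:\widehat E\to\mathbb R^d$ be Gaussian, and put $G_\nu=\widehat G\iota_\nu|_{E_N}$ and $y_j^\nu=y_j(G_\nu)$. Each $G_\nu$ is Gaussian. Conditionally on the restriction of $\widehat G$ to $E\oplus0\oplus0$, the two are independent and identically distributed. By Jensen's inequality, both belong to $\Omega_{N+1}$ with probability at least $\pi_0^2$.

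The point $y_j^\nu$ depends only on the restriction of $\widehat G$ to $\iota_\nu E_{j-1}$. Conditionally on this restriction, the component of $\widehat G^*\mathcal P_2y_j^\nu$ orthogonal to $\iota_\nu E_{j-1}$ is a centered isotropic Gaussian vector with coordinate variance at most $4/d$.

Apply Lemma 2.4 with $\rho=\eta\sqrt d/2$, noting that $\rho^2\ge1/(4\Lambda\delta)\ge\dim\widehat E$. Outside an event of probability at most $(2N+4)e^{-\rho^2/2}$, all these components have norm at most $2\eta$, and all singular values of $\widehat G$ lie in $[1-\eta,1+\eta]$. This probability is smaller than $\pi_0^2$, because $\log(1/\pi_0)=O(\Lambda^4\log(1/\delta))$ and $\delta\le\Lambda^{-116}$. We can therefore fix $\widehat G$ with all the stated properties.

The polar decomposition gives a linear isometry $A:\widehat E\to\mathcal H$ with $\|A-\widehat G\|\le\eta$. The projection $\mathcal P_3$ in (3.21) is inactive, since $2\|\widehat G\|\le3$. Thus
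$$\|A^*\mathcal P_2y_j^\nu-\iota_\nu w_j\|\le5\eta,\quad\nu=1,2,\ j\le N+1.\tag{3.22}$$
Define
$$h=\tfrac1{22}\bigl(15I-14\mathcal P_1-A\widehat TA^*\mathcal P_2\bigr).$$
Lemma 2.1, with $L=7$ and $r=1$, shows that $h$ is $1$-Lipschitz and $1/(88q)$-strongly monotone. It vanishes at $\bar u=A(\bar w,0,0)$, which lies in the unit ball. Hence $h\in\mathcal F_\kappa$.

By (3.19) and (3.22), the answers (3.20) in each of the two runs differ from $h(y_j^\nu)$ by $O(\eta)$, which is at most $\delta$. Extending these answers by $h$ at all other points gives two $\delta$-oracles for the same $h$.

Condition (i) of Definition 2.1 now gives $\|y_{N+1}^\nu-\bar u\|\le1/10$. In particular, $\mathcal P_2$ fixes both outputs. By (3.22),
$$\|w_{N+1}^0-z\|\le1/10+O(\eta)\le3/20.$$
It follows from (3.5), (3.12) and (3.15) that $\|Sw_{N+1}\|\ge\eta\Lambda^2/20$. Using (3.22) once more,
$$\|y_{N+1}^1-y_{N+1}^2\|\ge\sqrt2\,\|Sw_{N+1}\|-10\eta>\eta\Lambda^{3/2}=\Lambda\delta.$$
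This contradicts condition (ii). □

The first corollary says that a scheme of optimal speed loses a fixed fraction of the available digits.

**Corollary 3.2** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $e^{-\kappa}\le\delta\le\kappa^{-n/c}$ and $\dim\mathcal H\ge\delta^{-3}$, and let $\mathcal C$ contain the unit ball. Suppose that a scheme uses at most $n\kappa$ evaluations and satisfies Definition 2.1(i) on $\mathcal F_\kappa$. Then, for some $h\in\mathcal F_\kappa$, two $\delta$-oracles produce outputs more than $\delta^{1-c/n}$ apart.*

*Proof* Take $c=\min\{10^{-6},1/C_0\}$ and $\Lambda=\delta^{-c/n}$. The hypotheses on the parameters in Theorem 3.1(b) hold, and the right side of (3.2) is at least $n\kappa$. □

**Corollary 3.3** *Let $\mathcal C=\mathcal H$ and $0<\varepsilon\le1/20$. Consider all monotone $1$-Lipschitz mappings $h$ with a zero in the unit ball, and replace Definition 2.1(i) by $\|h(y_{N+1})\|\le\varepsilon$.*

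(a) *If $\delta\le\varepsilon^2/24$, there is a $(\delta,24/\varepsilon)$-reproducible scheme with*
$$N=O\bigl(\varepsilon^{-1}\min\{\varepsilon^{-1}\log(1/\varepsilon),\log(1/\delta)\}\bigr).$$

(b) *If $\Lambda\ge1/\varepsilon$, $\min\{\varepsilon^{-1},\log(1/\delta)\}\ge10C_0\log\Lambda$ and $\dim\mathcal H\ge\delta^{-3}$, then every $(\delta,\Lambda)$-reproducible scheme satisfies*
$$N>10^{-8}\,\frac{\varepsilon^{-1}\min\{\varepsilon^{-1},\log(1/\delta)\}}{\log\Lambda}.$$

*Proof* (a). Let $\alpha=\varepsilon/2$. By monotonicity, the zero $u_\alpha$ of $h+\alpha I$ lies in the unit ball, so $\|h(u_\alpha)\|\le\varepsilon/2$. The mapping $(h+\alpha I)/(1+\alpha)$ belongs to $\mathcal F_\kappa$ with $\kappa=3/\varepsilon$. Apply (3.1) to it, replacing $\lceil6\kappa^2\rceil$ by $\lceil2\kappa^2\log(4/\varepsilon)\rceil$. The estimates in the proof of Theorem 3.1(a) put every output within $\varepsilon/2$ of $u_\alpha$, and any two outputs within $8\kappa\delta$ of each other.

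(b). Let $\kappa=1/(10\varepsilon)$. On $\mathcal F_\kappa$, a residual of at most $\varepsilon$ implies a distance of at most $1/10$ from the zero. Apply Theorem 3.1(b). □

**Remark 3.4** Theorem 3.1(b) covers the following cases.

(i) It applies to scheme (1.4) with $U=V=I$, for every choice of inertial parameters, relaxation parameters and step sizes, including choices made adaptively.

(ii) It applies to deterministic schemes using anchoring, restarts, line searches, hybrid projections or finite-difference Newton steps, since work other than evaluating $h$ is free.

(iii) Without condition (ii) of Definition 2.1, $\lceil16\kappa\rceil$ extragradient steps suffice for all $\delta\le1/(40\kappa)$, by (3.3). The growth of (3.2) as $\delta$ decreases is therefore due entirely to reproducibility.

## 4 Example

The following example shows that the amplification factor in Theorem 3.1(a) has the smallest possible order.

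**Example 4.1** Let $\mathcal C=\mathcal H$, let $e$ be a unit vector, and put $h_t(u)=(u-te)/\kappa$ for $0\le t\le1$. If $\kappa\delta\le1$, then every scheme which is $(\delta,\Lambda)$-reproducible on this family has $\Lambda\ge2\kappa/5$, whatever its number of evaluations.

*Proof* If $|t-t'|\le\kappa\delta$, then $h_{t'}$ is a $\delta$-oracle for $h_t$. The corresponding outputs thus differ by at most $\Lambda\delta$. The outputs for $h_0$ and $h_1$ differ by at least $4/5$. Subdividing $[0,1]$, we get
$$4/5\le\lceil1/(\kappa\delta)\rceil\Lambda\delta\le2\Lambda/\kappa.\qquad\square$$

Table 1 lists the bounds of Theorem 3.1 at this level of reproducibility.

**Table 1** Orders of the number of evaluations for $\Lambda=8\kappa$, large $\kappa$, $\mathcal C=\mathcal H$ and $\dim\mathcal H\ge\delta^{-3}$

| Evaluation error $\delta$ | Accuracy alone | Reproducible, lower bound | Scheme (3.1) |
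|---|---|---|---|
| $\kappa^{-p}$, $\;2C_0\le p\le\kappa/\log\kappa$ | $\kappa$ | $p\kappa$ | $p\kappa\log\kappa$ |
| $e^{-\sqrt\kappa}$ | $\kappa$ | $\kappa^{3/2}/\log\kappa$ | $\kappa^{3/2}$ |
| at most $e^{-\kappa}$ | $\kappa$ | $\kappa^2/\log\kappa$ | $\kappa^2$ |

**Concluding remark 4.1** Under the hypotheses of Theorem 3.1(b), and for $\Lambda\ge8\kappa$, no deterministic scheme computes a reproducible solution faster than the better of (1.2) and (1.3) by more than a factor $O(\log\Lambda)$. We have not removed this factor, and the proof does not cover randomized schemes. The operators constructed here need not be gradients or saddle operators, so the corresponding questions for minimization [9] and for minimax problems [11] are not settled by this argument.
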